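\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{When Does the Centroid Beat Its Servers? Limits of Private Graph Federated Learning with Identically Distributed Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph federated learning requires privacy of the messages between servers, but measures accuracy at the network centroid, which is never transmitted. We study how much this difference is worth. There are $P$ servers that share no secrets, each with $K\ge\log^3P$ i.i.d.\ clients whose risks are smooth and strongly convex on $\R^M$. The messages are jointly $\epsilon$-differentially private, with $\epsilon\le K^{-1/2}$. Let $z=PK\epsilon^2/M$. The minimax mean-square error of the model at a single server is of order $1/(K(1+z))$. We construct a scheme whose centroid is better by the factor $\Gamma=1+\log P/(M\log(2+z))$. We prove that no interactive protocol improves on it by more than a constant when $z\ge\log P$, when $M$ is bounded, or when $\Gamma$ is bounded. In the remaining cases the two bounds differ by at most $O(\sqrt{\log P})$. In particular, the centroid has an unbounded advantage exactly when $M=o(\log P/\log(2+z))$.
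\end{abstract}

\section{Introduction}
In graph federated learning (GFL), proposed by Rizk and Sayed \cite{gfl}, several servers each manage a cell of clients and exchange models over a graph. The exchanges are protected by graph homomorphic perturbations \cite{vlaski}. A server adds noise to what it sends and compensates in what it keeps, so the noise cancels in the average of the servers' models. This average is called the network centroid. It is reported in \cite{gfl} that the private algorithm keeps up with the non-private one even as the noise is raised. Later analyses \cite{pgfl,enforcing} retain an error term proportional to the noise variance. These are upper bounds for particular recursions, and they do not say what a better scheme could achieve.

Two groups of lower bounds come close to this question. The first concerns private federated estimation \cite{lowy,gao,cai,auddy}. It covers estimators computed from the private messages, and the centroid is not one of them: it also depends on what the servers keep to themselves. The second concerns averaging without prior communication \cite{zhang,shamir}, and shows that averaging local empirical minimizers can fail because of their bias. In GFL the two resources are available together. The servers can interact, and then use what they have learned to remove the bias from their hidden models. When the servers share secret keys, other cancellations become possible \cite{decor}. As in \cite{gfl}, we assume no such keys between servers.

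In this work, we consider the case most favorable to collaboration, where all clients come from one distribution. We take smooth strongly convex risks, $K\ge\log^3P$ and $\epsilon\le K^{-1/2}$, and we write:
\begin{equation}\label{eq:par}
z=\frac{PK\epsilon^2}{M},\qquad d=\frac{\log P}{\log(2+z)},\qquad \Gamma=1+\frac dM .
\end{equation}
An isolated server has mean-square error (MSE) of order $1/K$, and private messages divide it by $1+z$. We show that the centroid can divide it again by $\Gamma$. Our main result is a converse for all interactive protocols. Together, the two bounds on the minimax MSE of the centroid read:
\begin{equation}\label{eq:main}
\frac{c}{\omega\, K(1+z)\Gamma}\le \mathrm{MSE}^\star\le\frac{C}{K(1+z)\Gamma},\qquad
\omega=\min\Big\{\Gamma,\ M,\ 1+\sqrt{\tfrac{d}{1+z}}\Big\}.
\end{equation}
They match in every dimension once $z\ge\log P$. They also match for every $z$ if $M$ is bounded or $M\ge d$. Thus $d$ is a critical dimension. Well below it, the centroid beats the lower bounds for public estimators. Above it, no noise-cancelling scheme gains more than a constant over the better of two simple methods: learning alone, and gradient descent with independent noise.

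The scheme adapts the classical idea of estimating a polynomial approximation without bias \cite{lepski,cailow}. For the converse, we show that the conditional mean of the centroid is locally a polynomial of low degree in the unknown parameter, whatever the protocol. We then count sign patterns, in the tradition of \cite{warren}.

\section{Problem Set Up}
A connected graph joins $P\ge2$ servers. Server $p$ has $K$ clients with risks $J_{p,k}:\R^M\to\R$, drawn independently from an unknown law $\mathcal D$. The target is:
\begin{equation}
w^o=\arg\min_w\ \E_{J\sim\mathcal D}\,J(w).
\end{equation}
We let each server see the risks in its own cell. Masking within a cell, as in \cite{gfl}, only restricts the server, so the lower bound covers it too.

A \emph{protocol} consists of finitely many messages between servers. Each message depends on the sender's cell, its private coins, and earlier messages. Private coins are independent across servers. The \emph{transcript} $\tau$ lists all messages and any common coins. At the end, server $p$ holds a model $w_p$, which is an arbitrary function of its cell, its coins and $\tau$. The centroid is:
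\begin{equation}
w_c=\frac1P\sum_{p=1}^P w_p .
\end{equation}

\begin{definition}[$\epsilon$-private protocol]\label{def:dp}
A protocol is $\epsilon$-private if replacing the risk of any one client changes the probability of every set of transcripts by a factor of at most $e^\epsilon$. \qed
\end{definition}

No constraint is placed on the models $w_p$, or on the number of rounds. The definition in \cite{gfl} looks at the messages of one server at a time, while ours looks at all of them together. Section~\ref{sec:priv} verifies that the hybrid scheme of \cite{gfl} meets Definition~\ref{def:dp} on the instances used in our lower bound. We set:
\begin{equation}
\mathrm{MSE}^\star=\inf_{\epsilon\text{-private protocols}}\ \sup_{\mathcal D}\ \E\|w_c-w^o\|^2 .
\end{equation}

\section{Performance Analysis}
\subsection{Modeling Conditions}
The following conditions hold throughout.

\begin{assumption}[Convexity and smoothness]\label{as:1}
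Every risk is $\nu$-strongly convex, has a $\delta$-Lipschitz gradient, and satisfies $\|\nabla J(0)\|\le1$. Here $0<\nu<\delta$. \qed
\end{assumption}

\begin{assumption}[Cell size and privacy level]\label{as:2}
We have $K\ge\log^3P$ and $\eta:=\epsilon\sqrt K\le1$. \qed
\end{assumption}

Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and $\delta$, and that may change from line to line. Note that $P\eta^2=Mz$ and $d\le2\log P$.

\subsection{Hard Instances and the Transcript Likelihood}\label{sec:inst}
Let $b=c_1/\sqrt{2+z}$, where $c_1\le1/4$ is a small constant fixed below. For a parameter $\lambda\ge1$, put:
\begin{equation}
\Q=[-b,b]^M,\qquad r=b\sqrt M/\lambda .
\end{equation}
Call a smooth function $h:\R^M\to\R$ \emph{admissible} if $\|\nabla h\|\le4r$ and $\|\nabla^2h\|\le(\delta-\nu)/(\delta+\nu)$ everywhere. Let $\alpha=(\nu^{-1}+\delta^{-1})/2$ and $\beta=1/(2\sqrt{MK})$. Let $F$ be the convex conjugate of:
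\[
F^*(y)=\alpha\big(\|y\|^2/2+\beta^2h(y/\beta)\big).
\]
A client with data $x\in\{\pm1\}^M$ has the risk:
\begin{equation}\label{eq:inst}
J_x(w)=F(w)-\frac{\langle x,w\rangle}{2\sqrt M}.
\end{equation}
The Hessian of $F^*$ has eigenvalues in $[1/\delta,1/\nu]$. The vector $y=\nabla F(0)$ solves $y=-\beta\nabla h(y/\beta)$, so $\|y\|\le1/2$. Hence Assumption~\ref{as:1} holds.

For $\zeta\in\mathbb C^M$, let $D_\zeta$ give the cell $X=(x_1,\dots,x_K)$ the weight $\prod_{k,j}(1+x_{k,j}\zeta_j/\sqrt K)/2$. These weights sum to one. For $\theta\in\Omega=[-\sqrt K/2,\sqrt K/2]^M$, the measure $D_\theta$ is the law of $K$ i.i.d.\ clients, and the optimal model is:
\begin{equation}\label{eq:wo}
w^o=\nabla F^*(\beta\theta)=\alpha\beta\,\big(\theta+\nabla h(\theta)\big).
\end{equation}

Fix a protocol that is $\epsilon$-private on the instances \eqref{eq:inst}. We use the standard product structure of protocols (see, e.g., \cite{kov}), which follows by grouping the successive message kernels by sender. Relative to its law on a fixed dataset, $\tau$ has density $\prod_p\ell_p(\tau,X_p)$. Given $\tau$ and the cells, the coins of different servers are independent, and those of server $p$ have a law that depends only on $(\tau,X_p)$. By privacy, $\log\ell_p$ changes by at most $\epsilon$ when one client is replaced.

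We suppress $\tau$ and write $L_p(\zeta)=\int\ell_p\,dD_\zeta$, which is a polynomial in $\zeta$. Under $\theta$, the transcript has density $\pi_\theta=\prod_pL_p(\theta)$, and the servers are independent given $\tau$. Moreover:
\begin{equation}\label{eq:one}
\int\prod_pL_p(\zeta^{(p)})\,d\tau=1\qquad\text{for all }\zeta^{(1)},\dots,\zeta^{(P)} .
\end{equation}

\begin{lemma}[Likelihood of one cell]\label{lem:cell}
For $\theta\in\Omega$, $\|\zeta\|_\infty\le\sqrt K$ and any real function $\varphi$ of the cell:
\begin{align}
|L_p(\zeta)/L_p(\theta)-1|&\le\eta\,\big(e^{C\|\zeta-\theta\|^2}-1\big)^{1/2},\label{eq:a}\\
\Big|\int\ell_p\varphi\,dD_\zeta\Big|&\le2L_p(\theta)\,\E_\theta[\varphi(X_p)^2\mid\tau]^{1/2}\,e^{C\|\zeta-\theta\|^2},\label{eq:b}\\
\|\nabla\log L_p(\theta)\|&\le2\eta,\qquad \sum_j|\partial_j^2\log L_p(\theta)|\le C\eta\sqrt M.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
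Fix $\tau$, normalize $L_p(\theta)=1$, and take expectations under $D_\theta$. Jensen's inequality gives $\E\log\ell_p\le0$. The bounded differences inequality then gives $\E\ell_p^2\le e^{\eta^2/2}$, so $\Var\,\ell_p\le\eta^2$.

The density $\rho=dD_\zeta/dD_\theta$ is a product of independent factors $1+(\zeta_j-\theta_j)\xi_{k,j}/\sqrt K$. Here $\xi_{k,j}=x_{k,j}/(1+x_{k,j}\theta_j/\sqrt K)$ is centered and bounded by $2$. Thus $\E|\rho|^4\le e^{C\|\zeta-\theta\|^2}$. Applying Cauchy--Schwarz to $\E[(\ell_p-1)(\rho-1)]$ gives \eqref{eq:a}. The bound
\[
|\E\,\ell_p\varphi\rho|\le(\E\,\ell_p\varphi^2)^{1/2}(\E\,\ell_p^2)^{1/4}(\E|\rho|^4)^{1/4}
\]
gives \eqref{eq:b}.

At $\zeta=\theta$, the variables $\partial_j\rho$ are centered, independent across $j$, and have variance at most $4$. The same holds for $\partial_j^2\rho$, with variance at most $32$. Bessel's inequality gives $\sum_j(\partial_jL_p)^2\le4\eta^2$ and $\sum_j(\partial_j^2L_p)^2\le32\eta^2$, and \eqref{eq:c} follows.
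\end{proof}

When $M\le\log P$, the likelihoods have no zeros on the complex ball:
\[
\B=\big\{\zeta:\ \|\zeta\|^2\le c_0\log P/\sqrt{2+z}\big\}.
\]
More precisely, for a small constant $c_0$, the real points of $\B$ lie in $\Omega$, and:
\begin{equation}\label{eq:free}
|L_p(\zeta)/L_p(\theta)-1|\le1/2\qquad\text{for all }\zeta\in\B\text{ and real }\theta\in\B .
\end{equation}
This follows from \eqref{eq:a}. If $z\ge\sqrt P$, the squared radius of $\B$ is $O(c_0)$. Otherwise $\eta^2\le\log P/\sqrt P$, while the exponential is at most $P^{Cc_0}$.

\begin{lemma}[Information in the transcript]\label{lem:info}
The scores $\nabla\log L_p(\theta)$ are orthogonal under $\theta\in\Omega$, and $\E_\theta\|\nabla\log\pi_\theta\|^2\le4Mz$. If $\theta$ is uniform on $\Q$, then $I(\theta;\tau)\le CM$. If $M\le\log P$ and $u$ is uniform on $\Q$, then:
\begin{align}
\KL(\pi_\theta\|\pi_{\theta'})&\le4Mz\|\theta-\theta'\|^2,\label{eq:kl1}\\
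\E_u\,\KL(\pi_\theta\|\pi_{\theta+su})&\le CMz\,(s^2b^2+Ms^4b^4),\label{eq:kl2}
\end{align}
whenever $\theta$, $\theta'$ and $\theta+s\Q$ lie in the real part of $\B$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:one} in the arguments of two different servers gives orthogonality. Then \eqref{eq:c} gives the bound $4P\eta^2=4Mz$.

The uniform law on $\Q$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f)\le Cb^2\,\E[\|\nabla f\|^2/f]$. Apply it to $\theta\mapsto\pi_\theta(\tau)$ and integrate over $\tau$, in the spirit of \cite{aras}. This gives $I(\theta;\tau)\le Cb^2Mz\le CM$.

Let $Y_p(v)=\log(L_p(\theta+v)/L_p(\theta))$. We have $|Y_p|\le1$ by \eqref{eq:free}, and $\E_\theta e^{Y_p}=1$ by \eqref{eq:one}. Therefore:
\[
\KL(\pi_\theta\|\pi_{\theta+v})=\sum_p\E_\theta\big[e^{Y_p(v)}-1-Y_p(v)\big]\le\sum_p\E_\theta Y_p(v)^2 .
\]
Since $Y_p$ is $2\eta$-Lipschitz, \eqref{eq:kl1} follows. The Poincar\'e inequality on $\Q$ also gives $\Var_uY_p(su)\le C\eta^2s^2b^2$. Integration by parts gives:
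\[
\frac{d}{ds}\E_uY_p(su)=\frac s2\sum_j\E_u\big[(b^2-u_j^2)\,\partial_j^2Y_p(su)\big].
\]
Hence $|\E_uY_p(su)|\le C\eta\sqrt Ms^2b^2$ by \eqref{eq:c}, which proves \eqref{eq:kl2}.
\end{proof}

\subsection{Generalized Lower Bound}
Let $y_p$ be the first coordinate of $w_p/(\alpha\beta r)$, and let $y_c$ be the average of the $y_p$. In view of \eqref{eq:wo}, we seek an admissible $h$ for which no protocol achieves:
\begin{equation}\label{eq:acc}
\E_\theta\Big(y_c-\frac{\theta_1+\partial_1h(\theta)}{r}\Big)^2\le10^{-3}\qquad\text{for all }\theta\in\Omega .
\end{equation}
Suppose that \eqref{eq:acc} holds, and define:
\[
g(\theta)=\E_\theta[y_c\mid\tau]-\theta_1/r .
\]
Then $\E_\theta\,g(\theta)^2\le C$ on $\Omega$. By Markov's inequality, the event
\begin{equation}\label{eq:event}
\mathcal E_\theta=\big\{\tau:\ \Var_\theta(y_c\mid\tau)+(g(\theta)-\partial_1h(\theta)/r)^2\le0.1\big\}
\end{equation}
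has probability at least $0.99$ under $\theta$.

Put $\varphi_p=\E[y_p\mid\tau,X_p]-\E_\theta[y_p\mid\tau]$. The servers are independent given $\tau$, so $\E_\theta[\varphi_p^2\mid\tau]\le P^2$ on $\mathcal E_\theta$. Because the centroid is an average, $g$ is the rational function:
\begin{equation}\label{eq:g}
g(\zeta)=g(\theta)-\frac{\zeta_1-\theta_1}{r}+\frac1P\sum_p\frac{\int\ell_p\varphi_p\,dD_\zeta}{L_p(\zeta)} .
\end{equation}
We thus have a crude bound on $g$ at complex points, and a much better bound at real points. The next lemma, a form of the two-constants theorem, combines such bounds.

\begin{lemma}[Growth near the real line]\label{lem:sub}
Let $R\ge1$, $\Lambda\ge9$ and $a,H\ge0$. Let $U\le H$ be continuous and subharmonic on the disc $|t|\le\Lambda R$, with $U(t)\le a(1+t^2)$ on $[-R,R]$. Then:
\[
U(t)\le a+4aR+\frac{4H}{R\log\Lambda}\qquad\text{for }|t|\le4 .
\]
\end{lemma}
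\begin{proof}
Put $t=R(v+1/v)/2$. The image of the annulus $1\le|v|\le\Lambda$ lies in the disc and contains all $|t|\le4$. The harmonic function
\[
a+\tfrac12aR^2(1+\mathrm{Re}\,v^{-2})+H\log|v|/\log\Lambda
\]
dominates $U$ on both boundary circles, and hence on the annulus. Finally, $|1+v^{-2}|\le2|t|/R$ and $\log|v|\le(|v|-1/|v|)/2\le|t|/R$.
\end{proof}

\begin{lemma}[Few patterns]\label{lem:pat}
For every constant $C_1$ there is a class $\F$ of real functions on $\Q$ with the following properties. It depends on neither $h$ nor the protocol, and it is closed under adding constants. The sets $\{f>0\}$, $f\in\F$, have VC dimension at most:
\begin{equation}\label{eq:V}
V=\big[C(\sqrt{\Gamma\omega}+\log\lambda)\big]^M,
\end{equation}
where $C$ may depend on $C_1$. If \eqref{eq:acc} holds, there are functions $\hat f_\tau\in\F$ and $\hat g_{\tau,\vartheta}\in\F$, indexed by $\vartheta\in2\Q$, such that for all $\theta,\theta'\in\Q$:
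\begin{align}
\Prb_\theta\big(|\log\pi_{\theta'}(\tau)-\hat f_\tau(\theta')|>0.01\big)&\le e^{-C_1M},\label{eq:p1}\\
\Prb_\theta\big(|g(\theta)-\hat g_{\tau,\theta-u}(\theta)|>0.1\big)&\le0.02.\label{eq:p2}
\end{align}
Here $u$ is uniform on $\Q$ and independent of $\tau$.
\end{lemma}
\begin{proof}
We use Cauchy's estimate in the following form. If $G$ is holomorphic on $|t|\le\varrho$ with $\varrho\ge2$, then its Taylor polynomial of degree $n$ at $0$ differs from $G(1)$ by at most $\varrho^{-n}$ times the mean of $|G|$ on $|t|=\varrho$.

\emph{Case 1: $M>\log P$.} Divide $L_p$ and the numerator in \eqref{eq:g} by $L_p(0)$. By Lemma~\ref{lem:cell} and $P\le e^M$, both are then bounded by $e^{CM}$ on $\|\zeta\|_\infty\le2b$. For the numerator, this holds on $\mathcal E_\theta$. Exchanging the two points in \eqref{eq:a} gives $L_p/L_p(0)\ge e^{-CM}$ on $\Q$.

Fix a constant $C'$. A holomorphic function with the above bound is within $e^{-C'M}$ on $\Q$ of its Taylor polynomial of degree $n=O(M)$. These polynomials form a set of radius $e^{O(M)}$ in a normed space of dimension at most $2^{M+n}$. So the functions admit a $2e^{-C'M}$-net on $\Q$ of size $\exp(e^{O(M)})$.

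Replace the $2P$ functions by elements of this net. For large $C'$, this changes $\log\pi_{\theta'}$ by at most $0.01$ and $g$ by at most $0.1$, uniformly on $\Q$. Let $\F$ consist of all functions obtainable in this way, with arbitrary additive constants. Up to these constants it has $\exp(Pe^{O(M)})$ members, so its VC dimension is at most $C^M$. Take $\hat f_\tau$ and $\hat g_{\tau,\vartheta}$ to be such uniform approximations whenever they exist. This choice depends only on $\tau$.

\emph{Case 2: $M\le\log P$.} Let $\F$ be the polynomials of degree at most:
\[
n=\big\lceil C'(M\sqrt{\Gamma\omega}+\log\lambda)\big\rceil,
\]
with $C'$ large. Their dimension is at most $(e(1+n/M))^M$, which gives \eqref{eq:V}. Let $\hat f_\tau$ be the Taylor polynomial of $\theta'\mapsto\log\pi_{\theta'}$ at $0$. Let $\hat g_{\tau,\vartheta}$ be that of $g$ at $\vartheta$. Set:
\[
\omega_0=\min\Big\{M,1+\sqrt{\tfrac d{1+z}}\Big\},\quad a=M\omega_0,\quad R^2=\max\{1,d/a\},\quad\Lambda=9(2+z)^{1/4},
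\]
and consider the restrictions to lines:
\[
G_1(t)=\sum_p\log\frac{L_p(t\theta')}{L_p(0)},\qquad G_2(t)=\frac{g(\theta+(t-1)u)}{\lambda}.
\]
The errors in \eqref{eq:p1} and \eqref{eq:p2} are the Taylor remainders of $G_1$ and $\lambda G_2$ at $t=1$.

For $|t|\le\Lambda R$, the arguments have norm at most $2\Lambda Rb\sqrt M$. Since $MR^2\le2\log P$, they lie in $\B$ once $c_1$ is small enough. This fixes $c_1$. By \eqref{eq:free}, both functions are holomorphic on this disc, and $|G_1|\le P$. By \eqref{eq:b} and \eqref{eq:g}, we have $|G_2|\le P^C$ on $\mathcal E_\theta$. Note also that $\log P/\log\Lambda\le4d$.

Suppose first that $a>d$. Then $\omega\ge\Gamma/2$, so $n\ge(C'/2)(M+d+\log\lambda)$. Cauchy's estimate with $\varrho=\Lambda$ proves both claims.

Suppose now that $a\le d$. Then $\omega=\omega_0$ and:
\[
a\le aR=d/R=\sqrt{ad}\le M\sqrt{\Gamma\omega}.
\]
For real $|t|\le R$, the bounds \eqref{eq:kl1} and \eqref{eq:kl2} give:
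\begin{equation}\label{eq:line}
\E_u\KL(\pi_\theta\|\pi_{\theta+(t-1)u})\le CM(1+t^2)\min\Big\{M,\,1+\frac{d}{\omega_0(1+z)}\Big\}\le Ca(1+t^2).
\end{equation}
For any $\theta''\in\Omega$, the Donsker--Varadhan inequality gives:
\[
\E_\theta\log^+|g(\theta'')|\le\KL(\pi_\theta\|\pi_{\theta''})+\log\E_{\theta''}\big(1+|g(\theta'')|\big)\le\KL(\pi_\theta\|\pi_{\theta''})+C .
\]
So the subharmonic function $U(t)=\E_u\E_\theta[\one_{\mathcal E_\theta}\log^+|G_2(t)|]$ is at most $Ca(1+t^2)$ on $[-R,R]$. It is at most $C\log P$ on the disc. Lemma~\ref{lem:sub} gives $U\le C\sqrt{ad}$ on $|t|=4$.

By the Poisson formula, the maximum of $\log^+|G_2|$ on $|t|\le2$ is at most three times its mean on $|t|=4$. By Markov's inequality, $\max_{|t|\le2}|G_2|\le e^{C\sqrt{ad}}$ with probability at least $0.98$. Cauchy's estimate with $\varrho=2$ now gives \eqref{eq:p2}.

For \eqref{eq:p1}, take $U(t)=\log(1+\E_\theta|G_1(t)|)$. It is subharmonic, because integrals of log-subharmonic functions are log-subharmonic. The inequality $\E_\theta|\log(\pi_{\theta''}/\pi_\theta)|\le\KL(\pi_\theta\|\pi_{\theta''})+1$ and \eqref{eq:kl1} give $\E_\theta|G_1(t)|\le CM^2(1+t^2)$ on $[-R,R]$. Thus Lemma~\ref{lem:sub} applies again. The expected absolute remainder is at most $2^{-n}e^{C\sqrt{ad}}$, and Markov's inequality completes the proof.
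\end{proof}

The random center $\theta-u$ matters here. A protocol may spend its whole budget on a few directions, along which $g$ can vary quickly. A random line sees only the average budget, as \eqref{eq:line} shows.

\begin{theorem}[Lower bound on the centroid MSE]\label{th:low}
Under Assumptions \ref{as:1} and \ref{as:2}, there is an admissible $h$ with the following property. Every protocol that is $\epsilon$-private on the instances \eqref{eq:inst} satisfies, for some $\theta\in\Omega$:
\[
\E_\theta\|w_c-w^o\|^2\ge\frac{c}{\omega\,K(1+z)\Gamma}.
\]
\end{theorem}
\begin{proof}
Let $\bar\pi$ be the average of $\pi_\theta$ over $\Q$. By Lemma~\ref{lem:info} and Markov's inequality, there is $T=e^{CM}$, independent of the protocol, such that:
\begin{equation}\label{eq:T}
\Prb\big(\pi_\theta(\tau)\le T\bar\pi(\tau)\big)\ge0.99\qquad\text{for }\theta\text{ uniform on }\Q\text{ and }\tau\sim\pi_\theta .
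\end{equation}
Choose $C_1$ with $Te^{-C_1M}\le0.009$, and take $\F$ from Lemma~\ref{lem:pat}. We adopt the convention $\mathrm{sgn}\,0=-1$.

\emph{Construction of $h$.} Draw points $\theta^{(1)},\dots,\theta^{(N)}$ uniformly from $\Q$, with independent uniform signs $s_1,\dots,s_N$. Call a point isolated if no other point lies within distance $2C_2r$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ beyond $1$, with $|\chi'|\le3$. Set:
\[
h(\theta)=\sum_{j\text{ isolated}}s_j\,r\,(\theta-\theta^{(j)})_1\ \chi\Big(\frac{\|\theta-\theta^{(j)}\|}{C_2r}\Big).
\]
The supports are disjoint, $\|\nabla h\|\le4r$, and $\|\nabla^2h\|=O(1/C_2)$. So $h$ is admissible for a suitable constant $C_2$. At isolated points, $\partial_1h(\theta^{(j)})=rs_j$.

A ball of radius $2C_2r$ covers at most a fraction $(C_3/\lambda)^M$ of $\Q$. Take $N=\lfloor10^{-3}(\lambda/C_3)^M\rfloor$. With probability at least $0.9$, at least $99\%$ of the points are then isolated.

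Next consider the sets:
\begin{equation}\label{eq:sets}
\{(\theta,s):\ f_1(\theta)>0,\ \ \theta\in\vartheta+\Q,\ \ s\ne\mathrm{sgn}f_2(\theta)\},\qquad f_1,f_2\in\F,\ \vartheta\in2\Q .
\end{equation}
They have VC dimension $O(V+M)$. By the Vapnik--Chervonenkis bound \cite{hdp}, with probability at least $0.9$ each of them has empirical frequency within $\Delta=C\sqrt{(V+M)/N}$ of its probability.

Set $\lambda=C_4\sqrt{\Gamma\omega}$. Then $(V+M)/N\le[C(1+\log C_4)/C_4]^M$, so $2^MT\Delta\le0.01$ for a large constant $C_4$. Fix points and signs with both properties. They do not depend on the protocol.

\emph{An accurate protocol predicts the signs.} Suppose that \eqref{eq:acc} holds. Choose $j$ uniformly, run the protocol under $\theta^{(j)}$, and put $\vartheta=\theta^{(j)}-u$. Let $q$ be the probability that $\mathrm{sgn}\,\hat g_{\tau,\vartheta}(\theta^{(j)})\ne s_j$. By \eqref{eq:event} and \eqref{eq:p2}, the error probability at an isolated point is at most $0.03$. Hence $q\le0.04$.

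\emph{No protocol predicts the signs.} Let $\bar\E$ denote expectation over independent $\tau\sim\bar\pi$ and $\vartheta$ uniform on $2\Q$. Define:
\[
W(\theta)=2^M\,\one\{\theta\in\vartheta+\Q\}\,\min\{T,\ \pi_\theta(\tau)/\bar\pi(\tau)\}.
\]
This is at most the density of $(\tau,\vartheta)$ under $\theta$, relative to that reference law. By \eqref{eq:T}, the average of $\bar\E W(\theta)$ over $\Q$ is at least $0.99$.

Define $\hat W$ in the same way, with $e^{\hat f_\tau(\theta)}$ in place of $\pi_\theta(\tau)$. Averaging \eqref{eq:p1} over the true parameter gives, for every $\theta\in\Q$:
\[
\bar\E|W(\theta)-\hat W(\theta)|\le0.011+Te^{-C_1M}\le0.02 .
\]
For fixed $(\tau,\vartheta)$, the function $\hat W(\theta)\one\{s\ne\mathrm{sgn}\,\hat g_{\tau,\vartheta}(\theta)\}$ takes values in $[0,2^MT]$, and its superlevel sets have the form \eqref{eq:sets}. Its empirical mean is therefore within $0.01$ of its mean under uniform $(\theta,s)$. The latter is half the mean of $\hat W$. Consequently:
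\[
q\ge\tfrac12(0.99-0.02)-0.01-0.02>0.4 .
\]
This contradiction shows that \eqref{eq:acc} fails. For some $\theta$, the MSE thus exceeds $10^{-3}(\alpha\beta r)^2=c\,b^2/(K\lambda^2)$, as claimed.
\end{proof}

\subsection{Performance of a Matching Scheme}
We first determine what a single server can attain. This rate is essentially known from the work on public estimators \cite{lowy,cai,auddy}. We include a proof because we need it without logarithmic factors. From now on, let:
\[
v=\frac1{K(1+z)},\qquad G(w)=\E\,\nabla J(w).
\]

\begin{lemma}[Individual models]\label{lem:ind}
Under Assumptions \ref{as:1} and \ref{as:2}, the minimax value of $\E\|w_p-w^o\|^2$ over $\epsilon$-private protocols lies between $cv$ and $Cv$.
\end{lemma}
\begin{proof}
For the lower bound, take $h=0$. The score of $(\tau,X_p)$ is the score of $D_\theta$ plus $\sum_{p'\ne p}\nabla\log L_{p'}$. By Lemma~\ref{lem:info}, its second moment is at most $CM(1+z)$. The van Trees inequality \cite{gill}, with a product cosine-squared prior on $\Q$, bounds the MSE for $\theta$ below by $M^2/(CM(1+z)+CM/b^2)$. Multiplying by $(\alpha\beta)^2$ gives $cv$.

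For the upper bound, we may assume that $K$ exceeds a large constant. Otherwise $P$ and $z$ are bounded, and the output $0$ suffices. The ball $\mathcal W$ of radius $1/\nu$ contains $w^o$, and all gradients on it are bounded by a constant. We estimate $G(w)$, for $w\in\mathcal W$, from $n$ unused clients per cell.

If $z<2$, each server takes its own sample mean, and nothing is sent.

If $z\ge2$, then $P\ge2M$, and we use Kashin's representation, as in \cite{chen}. There is a tight frame $u_1,\dots,u_{2M}$ in which every vector has an expansion $x=\sum_ja_j(x)u_j$ with $|a_j(x)|\le C\|x\|/\sqrt M$ \cite{kashin}. Assign $P'=\lfloor P/(2M)\rfloor$ servers to each $j$. Each of them averages $a_j(\nabla J(w))$ over its $n$ clients, adds Laplace noise of scale $C/(\sqrt Mn\epsilon)$, and floods the result through the graph. All servers average these values and rebuild the vector. Since $n\epsilon^2\le1$, each released value has a centered error of subexponential norm at most $C/(\sqrt Mn\epsilon)$.

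In both cases the estimate has MSE at most $C(K/n)^2v$. Each client enters at most one Laplace release, at a point determined by earlier messages. Hence the transcript is $\epsilon$-private.

Run $\lceil C\log(PK)\rceil$ steps of gradient descent with step size $1/\delta$, projected onto $\mathcal W$. In the $j$th step from the end, use $n=\lceil K/(10j^2)\rceil$. This takes at most $K/4$ clients per cell. An exact step contracts by $1-\nu/\delta$, so the final iterate $\bar w$ satisfies:
\[
(\E\|\bar w-w^o\|^2)^{1/2}\le\frac{C}{\sqrt{PK}}+C\sqrt v\sum_{j\ge1}j^2(1-\nu/\delta)^{j-1}\le C\sqrt v .\qedhere
\]
\end{proof}

To go further, each server adds a correction that it never transmits. The correction has small bias and large variance, and the centroid averages the variance away.

\begin{theorem}[Upper bound on the centroid MSE]\label{th:up}
Under Assumptions \ref{as:1} and \ref{as:2}, on every connected graph, $\mathrm{MSE}^\star\le C/(K(1+z)\Gamma)$.
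\end{theorem}
\begin{proof}
Let $m=\lfloor c_2d\rfloor$ and $l=C_5m$. The integer $C_5$ is chosen large, and then $c_2$ is chosen small, so that in particular $l\le\log P$. If $m<M$, then $\Gamma$ is bounded and Lemma~\ref{lem:ind} suffices. We therefore assume $M\le m$, and we aim for an MSE of $CvM/m$.

Compute $\bar w$ as in Lemma~\ref{lem:ind}, and write $\gamma=G(\bar w)$. Each server forms three further groups of $\lfloor K/4\rfloor$ unused clients.

\emph{First group.} Let $\hat J$ be its average risk. As in the local problem of \cite{shamir}, let $\Phi(y)$ be the solution $w$ of:
\[
\nabla\hat J(w)-\nabla\hat J(\bar w)+y=0 .
\]
The map $\Phi$ is $1/\nu$-Lipschitz. Since $G(w^o)=0$, strong convexity and smoothness give:
\begin{equation}\label{eq:Phi}
\E\|\Phi(\gamma)-w^o\|^2\le C\,\E\|\nabla\hat J(w^o)-\nabla\hat J(\bar w)+\gamma\|^2\le\frac CK\E\|\bar w-w^o\|^2\le\frac{Cv}K .
\end{equation}

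Let $\Sigma$ be $I/M$ plus the group average of $\nabla J(\bar w)\nabla J(\bar w)^{\mathsf T}$. Then $\mathrm{tr}\,\Sigma\le C$. Call the group \emph{good} if $\Sigma\succeq\frac12\E[\Sigma\mid\bar w]$. The matrix Chernoff bound \cite{tropp} states that an average of $n$ i.i.d.\ positive semidefinite $M\times M$ matrices, with mean $I$ and norm at most $H$, fails to dominate $I/2$ with probability at most $Me^{-n/(8H)}$. After whitening, it applies with $H=CM$. So the group is bad with probability at most $Me^{-cK/M}$. Until further notice, we condition on $\bar w$ and on a good first group.

\emph{Second group.} Estimate $\gamma$ by $\hat\gamma$, using the procedure in Lemma~\ref{lem:ind}. These are the last messages, so the protocol is $\epsilon$-private. Put $e=(v\Sigma)^{-1/2}(\gamma-\hat\gamma)$.

For a unit vector $\xi$, the variable $\langle\xi,e\rangle$ is a sum of independent centered terms. If $z<2$, their total variance is at most $C$, and each is bounded by $C\sqrt{M/K}$. If $z\ge2$, their subexponential norms are at most $C/\sqrt{P'}$, and the squares of these norms sum to at most $C$, because $\Sigma\succeq I/M$. In both cases, Bernstein's inequality gives:
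\begin{equation}\label{eq:mom}
(\E|\langle\xi,e\rangle|^j)^{1/j}\le C\sqrt j\qquad\text{for }2\le j\le4\log P .
\end{equation}
In particular, $\E\|e\|^4\le CM^2$ and $\E\|\Sigma^{1/2}e\|^4\le C$. Define:
\[
\Psi(x)=\big(\Phi(\hat\gamma+(v\Sigma)^{1/2}x)-\Phi(\hat\gamma)\big)/\sqrt v .
\]
Then $\Psi(0)=0$ and $\|\Psi(x)-\Psi(x')\|\le C\|\Sigma^{1/2}(x-x')\|$. Since $\Phi(\gamma)=\Phi(\hat\gamma)+\sqrt v\,\Psi(e)$, it remains to estimate $\Psi(e)$ with small bias.

\emph{Approximation of $\Psi$.} We use a Jackson-type kernel (cf.\ \cite{yudin}). Let $Z$ have density proportional to the squared Fourier transform of $(\sqrt m/2-\|\xi\|)_+$. It is rotation invariant, and its characteristic function vanishes for $\|\xi\|>\sqrt m$. By Plancherel's theorem, $\E\|Z\|^2=2(M+1)(M+2)/m$. Put:
\[
\tilde\Psi(x)=\E_Z\big[\Psi(x+Z)\,\one\{\|x+Z\|\le2\sqrt m\}\big].
\]
Bounding the probability of truncation by Markov's inequality, we get:
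\begin{equation}\label{eq:smooth}
\E\|\tilde\Psi(e)-\Psi(e)\|^2\le C\,\E\|\Sigma^{1/2}Z\|^2+C\,\E\Big[\|\Sigma^{1/2}e\|^2\,\frac{\|e\|^2+\E\|Z\|^2}{m}\Big]\le\frac{CM}m .
\end{equation}
Fourier inversion gives $\tilde\Psi(x)=\int_{\|\xi\|\le\sqrt m}\exp(\mathrm i\langle\xi,x\rangle)\,\kappa(\xi)\,d\xi$, where $\|\kappa(\xi)\|$ is at most the $L^1$ norm of the truncated $\Psi$. So $\sup\|\kappa\|$ times the volume of the domain is surely at most $C\sqrt m\,(Cm/M)^M\le\exp(Cm)$.

Let $\Pi$ be the polynomial obtained by keeping the first $l$ terms of the exponential series in this integral. For real $t$, the remainder of $\exp(\mathrm it)$ is at most $|t|^l/l!$. By \eqref{eq:mom}, for large $C_5$:
\begin{equation}\label{eq:poly}
(\E\|\Pi(e)-\tilde\Psi(e)\|^2)^{1/2}\le\exp(Cm)\,\big(C\sqrt{m/l}\big)^l\le\exp(-m).
\end{equation}

\emph{Third group.} Split it into $l$ batches, each of size at least $K/(10l)$. Let $\gamma_j$ be the mean gradient of batch $j$ at $\bar w$, and put $e_j=(v\Sigma)^{-1/2}(\gamma_j-\hat\gamma)$. The server keeps:
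\[
w_p=\Phi(\hat\gamma)+\sqrt v\,\mathrm{Re}\,Y,\qquad
Y=\int_{\|\xi\|\le\sqrt m}\kappa(\xi)\sum_{n<l}\frac{\mathrm i^n}{n!}\prod_{j\le n}\langle\xi,e_j\rangle\,d\xi .
\]
Given the earlier groups, the $e_j$ are independent with mean $e$, so $Y$ has mean $\Pi(e)$. Each $\langle\xi,e_j\rangle$ has conditional variance at most $Cml(1+z)$. By \eqref{eq:mom}, the $n$th product has second moment at most $(Cl^2(1+z))^n$. Hence, for small $c_2$:
\begin{equation}\label{eq:var}
\E\|Y\|^2\le\exp(Cl)\,(1+z)^l\le(2+z)^{Cl}\le\sqrt P .
\end{equation}

\emph{The centroid.} If the first group is bad, the variances above grow by a factor of at most $CM$. The conditional second moment of $w_p-\Phi(\gamma)$ is then at most $v\sqrt P(CM)^l$. Since $M,l\le\log P$ and $K\ge\log^3P$, this case contributes at most $v\sqrt P(CM)^l\,M\exp(-cK/M)\le Cv/P$.

If $z\ge2$, the models $w_p$ are i.i.d.\ given the public pair $(\bar w,\hat\gamma)$. If $z<2$, they are i.i.d. Splitting the error into conditional bias and variance, and using \eqref{eq:Phi} and \eqref{eq:smooth}--\eqref{eq:var}, we obtain:
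\[
\E\|w_c-w^o\|^2\le Cv\Big(\frac1K+\frac Mm+\frac1{\sqrt P}\Big)\le\frac{Cv}{\Gamma}.\qedhere
\]
\end{proof}

Inequality \eqref{eq:var} explains the critical dimension. The messages locate the gradient $1+z$ times more accurately, in mean square, than one cell does. Each degree of the correction therefore costs a factor of order $2+z$ in variance, and $P$ servers can pay for about $d$ degrees. A polynomial of that degree helps only when $d$ exceeds $M$.

\section{Privacy Analysis}\label{sec:priv}
We now place the hybrid scheme of \cite{gfl} within our model. At iteration $j$, server $p$ samples $K'$ clients. It takes a step of size $\mu$ along their negative average gradient, from $w_{p,j-1}$ to $\psi_{p,j}$. It sends $\psi_{p,j}+\bm g_{p,j}$ to its neighbors, where $\bm g_{p,j}$ has independent Laplace entries of variance $\sigma_g^2$. With combination weights $a_{mp}$, the graph homomorphic rule amounts to:
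\begin{equation}\label{eq:hyb}
w_{p,j}=\sum_ma_{mp}(\psi_{m,j}+\bm g_{m,j})-\bm g_{p,j}.
\end{equation}

\begin{lemma}[Privacy of the whole transcript]
Let $\mu\le2/\delta$, and let the initial models be fixed. On the instances \eqref{eq:inst}, the first $i$ iterations of the hybrid scheme are $\epsilon$-private, with $\epsilon=\sqrt M\mu\,i(i+1)/(K'\sigma_g)$.
\end{lemma}
\begin{proof}
Fix the sampled sets and the values of all messages. By \eqref{eq:hyb}, $w_{p,j}-\psi_{p,j}$ is a function of the messages. So $\psi_{p,j}$ is determined by the earlier messages and cell $p$.

Replace one client in that cell. The gradient step is nonexpansive, and the replacement shifts it by at most $\mu/K'$. Thus $\psi_{p,j}$ moves by at most $\mu j/K'$, and the other servers are unaffected. The density of the transcript is a product of Laplace densities centered at the vectors $\psi_{m,j}$. Its logarithm changes by at most $\sum_{j\le i}\sqrt{2M}\mu j/(K'\sigma_g)\le\epsilon$.
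\end{proof}

Theorem~\ref{th:low} therefore applies to the hybrid scheme once its noise makes this $\epsilon$ at most $K^{-1/2}$. It applies equally to any other protocol with the same guarantee.

Without privacy, pooling all clients gives an MSE of $O(1/(PK))$. If $P\to\infty$ and $K\epsilon^2/M\to0$, then $\omega(1+z)\Gamma=o(P)$. Indeed, $\omega\Gamma$ is bounded when $z\ge\sqrt P$, and it is $O(\log^{3/2}P)$ otherwise. In this regime no private centroid matches the non-private error, although all cells have the same distribution. The same conclusion holds for the empirical minimizer used as the target in \cite{gfl}, since it lies within $O(1/(PK))$ of $w^o$ in mean square.

\section{Conclusion}
For i.i.d.\ clients under Assumptions \ref{as:1} and \ref{as:2}, the gains from private communication and from hidden averaging multiply. The second gain is unbounded exactly when the dimension is small compared with $\log P/\log(2+z)$. Our bounds are tight up to constants except when $z\ll\log P$ and $1\ll M\ll d$, where the factor $\omega=O(\sqrt{\log P})$ remains open. They are worst-case bounds for risks with Lipschitz gradients, and smoother classes may allow more. We have not addressed $\epsilon>K^{-1/2}$, nor the computational cost of the hidden correction.

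\end{document}
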